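\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}

\begin{document}

\title{Ballot Length in Two-Player Pareto Efficient\\ Nash Implementation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players with arbitrary von Neumann--Morgenstern utilities in $[0,1]$ must choose a lottery over $n$ alternatives. The approval mechanism of Babichenko and Schulman asks each player for $n$ bits, always has a pure Nash equilibrium, and has only $\eps$-Pareto efficient pure equilibria. We ask whether a shorter ballot can give the same guarantees. For anonymous and neutral mechanisms and $\eps<1/2$, we show that at most $\frac12\log_2 n+\frac32$ bits can be saved. Without neutrality, $0.695n+O(\log n)$ bits suffice, and $n/2-O(\log n)$ remain necessary. We also determine the length that an anonymous mechanism needs in order to come within $\eps$ of the Pareto frontier of \emph{lotteries}. It is $\frac n2\log_2\frac1\eps\pm O(n+\log\frac1\eps)$ bits, attained by a mechanism in which each player grades only the better half of the alternatives.
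\end{abstract}

\section{Introduction}

The case for approval voting as an implementation mechanism rests on its simplicity. Babichenko and Schulman~\cite{BS} gave a two-player variant $\mathcal{AV}_\delta$ with the following properties, for all utilities in $[0,1]$ over $n$ alternatives:
\begin{itemize}
\item[(a)] The induced game has a pure Nash equilibrium.
\item[(b)] No alternative improves on a pure equilibrium outcome by more than $\eps$ for both players.
\item[(c)] The players are treated symmetrically (\emph{anonymity}).
\end{itemize}
Their mechanism has one more property:
\begin{itemize}
\item[(d)] The alternatives are treated symmetrically (\emph{neutrality}).
\end{itemize}
They point out that it needs only one bit per alternative. This paper asks \emph{whether any mechanism can do the same job with a shorter ballot}. We count the bits that a player sends and, unless stated otherwise, place no restriction on their meaning.

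Efficiency alone is cheap, since a dictator sends $\log n$ bits (logarithms are binary). Symmetry is also cheap: random dictatorship satisfies (a)--(d) with $\eps=\frac12$, again with $\log n$ bits. Our first result is that for every $\eps<\frac12$, properties (a)--(d) require $n-\frac12\log n-\frac32$ bits (Theorem~\ref{thm:neutral}). So the approval ballot is optimal up to a logarithmic additive term. Properties (a)--(c) still require $n/2-O(\log n)$ bits. This follows from a quantitative form of the Hurwicz--Schmeidler theorem: if (a) and (b) hold with $\eps<\frac12$ and there are few messages, then one player wins almost every conflict (Theorem~\ref{thm:dict}).

Next we strengthen (b) so that no \emph{lottery} may improve on an equilibrium by more than $\eps$ for both players. The mechanism of~\cite{BS} for this task uses $\binom{n+k-1}{k}$ bits, with $k\approx1/\eps$. Reporting one's utilities to precision $\eps$ would take about $n\log\frac1\eps$ bits. We show that for anonymous mechanisms half of this is necessary and sufficient, up to $O(n+\log\frac1\eps)$ bits (Theorem~\ref{thm:frontier}).

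Finally, Theorem~\ref{thm:neutral} is false without neutrality. Suppose that we forbid a player to approve two consecutive alternatives, and let her name one alternative in addition. A suitable rule on these ballots satisfies (a)--(c) for any $\eps>0$, with $n\log\varphi+O(\log n)$ bits. Here $\varphi$ is the golden ratio, and $\log\varphi<0.695$. Within a class of \emph{restricted approval mechanisms}, this construction is exactly optimal when $\eps<\frac1{2n}$ (Theorem~\ref{thm:fib}). For arbitrary mechanisms satisfying (a)--(c), we do not close the gap between $n/2$ and $n\log\varphi$.

Section~\ref{sec:rl} reviews earlier work. Section~\ref{sec:main} contains the general lower bounds and the result on the Pareto frontier. Section~\ref{sec:res} treats restricted approval mechanisms, and Section~\ref{sec:dis} discusses what remains open.

\subsection{Related Literature}\label{sec:rl}

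\subsubsection{Approval Voting}
The closest work is~\cite{BS}, from which we take the model and both notions of efficiency. We also take its idea of giving a small probability to alternatives that only one player approves. N\'u\~nez and Laslier~\cite{NL} obtain efficiency of two-player approval voting under partial honesty. Laslier, N\'u\~nez and Sanver~\cite{LNS} implement efficient rules for strict preferences by simultaneous vetoes. When the two players have equal veto power, their ballots also have $n-O(\log n)$ bits. These papers construct mechanisms. We know of no earlier lower bound that applies to all mechanisms satisfying (a)--(c).

\subsubsection{Implementation Theory}
Hurwicz and Schmeidler~\cite{HS} and Maskin~\cite{Ma} showed that, on the unrestricted domain, deterministic two-player mechanisms with only efficient equilibria are dictatorial. Lotteries and approximation avoid this conclusion~\cite{AS}. Theorem~\ref{thm:dict} shows that avoiding it takes exponentially many messages.

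The message space needed for a \emph{given} choice rule is studied by Reichelstein and Reiter~\cite{RR}, Saijo~\cite{Sa} and Segal~\cite{Se07,Se10}. Conitzer and Sandholm~\cite{CS} study the communication cost of given voting rules. In our problem the designer also chooses the rule, and the cost of verifying it gives no useful bound. For example, ``choose a favourite of one of the players'' is anonymous, neutral and weakly efficient, and can be verified with $O(\log n)$ bits. Our bounds come instead from the existence of equilibria in constant-sum games. Such games are used in~\cite{BHM} to study worst-case guarantees. Treating an equilibrium as a certificate, as in Lemma~\ref{lem:value}(3), is a standard idea; see~\cite{Se07,Ro}.

Our frontier mechanism uses three known devices: elicitation with small probability~\cite{AM}, quadratic scoring~\cite{Br}, and a modulo game~\cite{Sa}.

\section{Ballot Length}\label{sec:main}

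There are $n\ge2$ alternatives, forming the set $[n]$. We write $e_a$ for the point mass on $a$, $q$ for the uniform lottery, and $\Delta$ for the set of lotteries. Player $i\in\{1,2\}$ has a utility $u_i\in[0,1]^n$, extended linearly to $\mathbb R^n$. Ties are allowed. The opponent of $i$ is denoted by $j$.

A \emph{mechanism} consists of finite message sets $S_1,S_2$ and a map $g:S_1\times S_2\to\Delta$. It is \emph{anonymous} if $S_1=S_2=S$ and $g(s,t)=g(t,s)$ for all $s,t$. Its \emph{ballot length} is then $\log|S|$. An anonymous mechanism is \emph{neutral} if for every permutation $\pi$ of $[n]$ there is a bijection $\hat\pi$ of $S$ with $g(\hat\pi s,\hat\pi t)=\pi g(s,t)$. Throughout, \emph{equilibrium} means pure Nash equilibrium.

\begin{definition}
A mechanism is \emph{$\eps$-efficient} if, for all $(u_1,u_2)$, it has an equilibrium, and for no equilibrium outcome $x$ is there an alternative $a$ with $u_i(a)>u_i(x)+\eps$ for both $i$. It is \emph{$\eps$-frontier efficient} if the same holds with $a$ ranging over $\Delta$.
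\end{definition}

The mechanism $\mathcal{AV}_\delta$ is anonymous, neutral and $\delta$-efficient~\cite[Corollary 1]{BS}, and has ballot length $n$.

\begin{example}\label{ex:rd}
Let each player name an alternative, and choose each of the two names with probability $\frac12$. In equilibrium both name a favourite, so each gets at least half of her maximal utility. This mechanism is anonymous, neutral and $\frac12$-frontier efficient, with ballot length $\log n$.
\end{example}

\subsection{Constant-sum games}

Fix a mechanism that has an equilibrium for all utilities. For $u\in[0,1]^n$, let $\Gamma(u)$ be the game with utilities $(u,1-u)$. All its equilibria give player 1 the payoff
\[
v(u)=\max_s\min_t u(g(s,t))=\min_t\max_s u(g(s,t)).
\]

\begin{lemma}\label{lem:value}
The following hold for all $u,u'\in[0,1]^n$.
\begin{enumerate}
\item $|v(u)-v(u')|\le\|u-u'\|_\infty$.
\item If the mechanism is anonymous, then $v(1-u)=1-v(u)$.
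\item An equilibrium of both $\Gamma(u)$ and $\Gamma(u')$ is also an equilibrium for the utilities $(u,1-u')$, with payoffs $(v(u),1-v(u'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from the formula for $v$. For part 2,
\[
v(1-u)=1-\min_s\max_t u(g(s,t))=1-\min_s\max_t u(g(t,s))=1-v(u).
\]
For part 3, whether a player is best responding depends only on her own utility.
\end{proof}

\subsection{Optimality of the approval ballot}

\begin{theorem}\label{thm:neutral}
Let $\eps<\frac12$ and $r=\lfloor n/2\rfloor$. Every anonymous and neutral $\eps$-efficient mechanism has $|S|\ge\binom{2r}{r}$. In particular, its ballot length is at least $n-\frac12\log n-\frac32$.
\end{theorem}

By Example~\ref{ex:rd}, the condition $\eps<\frac12$ cannot be relaxed.

\begin{proof}
For $X\subset[2r]$ with $|X|=r$, let $u^X$ be $1$ on $X$ and $0$ on $[2r]\setminus X$. If $n$ is odd, set $u^X(n)=\frac12$. Call a message $s$ \emph{safe} for $u$ if $u(g(s,t))\ge\frac12$ for all $t$. By neutrality, if $s$ is safe for $u$ then $\hat\pi s$ is safe for $\pi u$.

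In an equilibrium of $\Gamma(u^X)$, one player gets at least $\frac12$. By anonymity, her message is safe for $u^X$ or for $1-u^X$. These two vectors are permutations of each other, so $u^X$ has a safe message.

Suppose that $s$ is safe for both $u^X$ and $u^Y$, where $X\ne Y$. Since $|X|=|Y|=r$, we have
\[
|X\setminus Y|=|Y\setminus X|\qquad\text{and}\qquad|X\cap Y|=|[2r]\setminus(X\cup Y)|.
\]
Let $\pi$ exchange the two sets in each of these equalities. Then $\pi u^X=1-u^X$ and $\pi u^Y=1-u^Y$, so $t=\hat\pi s$ is safe for both $1-u^X$ and $1-u^Y$. Hence $(s,t)$ is an equilibrium of both $\Gamma(u^X)$ and $\Gamma(u^Y)$, with value $\frac12$. By Lemma~\ref{lem:value}(3), it is an equilibrium for $(u^X,1-u^Y)$ with payoffs $(\frac12,\frac12)$. But an alternative in $X\setminus Y$ gives $(1,1)$, a contradiction.

Thus distinct sets $X$ need distinct messages. Finally, $\binom{2r}r\ge4^r/(2\sqrt r)\ge2^{n-1}/\sqrt{2n}$.
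\end{proof}

An exponential bound holds without neutrality. For $X\subset[n]$, the \emph{conflict} $X$ is the game $\Gamma(1_X)$, in which player 1 wants an alternative in $X$ and player 2 wants one outside it. A player \emph{wins} the conflict if her equilibrium payoff is at least $1-\eps$.

\begin{theorem}\label{thm:dict}
There is an absolute constant $C$ such that, in every $\eps$-efficient mechanism with $\eps<\frac12$, one of the players wins all but at most $C\sqrt n\,|S_1||S_2|$ of the $2^n$ conflicts. If the mechanism is anonymous, its ballot length is at least $\frac n2-\frac14\log n-O(1)$.
\end{theorem}

We use a standard consequence of Harper's vertex-isoperimetric theorem~\cite{Ha}. Call two subsets of $[n]$ \emph{adjacent} if they differ in one element. There is an absolute $c>0$ such that, for every $\cD\subset2^{[n]}$ with $|\cD|\le2^{n-1}$, at least $c|\cD|/\sqrt n$ sets outside $\cD$ are adjacent to a member of $\cD$.

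\begin{proof}[Proof of Theorem~\ref{thm:dict}]
Call $u\in[0,1]^n$ \emph{contested} if $\eps<v(u)<1-\eps$. For $\sigma\in S_1\times S_2$, let $U_\sigma$ be the set of contested $u$ for which $\sigma$ is an equilibrium of $\Gamma(u)$. If $u,u'\in U_\sigma$, then no alternative has $u(a)=1$ and $u'(a)=0$. Otherwise it would give $(1,1)$ under $(u,1-u')$, whereas $\sigma$ is an equilibrium with both payoffs below $1-\eps$.

Put $X_\sigma=\{a:u(a)=1\text{ for some }u\in U_\sigma\}$, and let $\cX$ be the family of these sets. Then $|\cX|\le|S_1||S_2|$. Moreover,
\begin{equation}\label{eq:cover}
\text{for every contested $u$, some $X\in\cX$ contains $u^{-1}(1)$ and avoids $u^{-1}(0)$.}
\end{equation}

Let $\cA$ and $\cB$ be the families of conflicts won by players 1 and 2. They are disjoint, and by \eqref{eq:cover} every other conflict lies in $\cX$. Suppose that $X\in\cA$ and $X'\in\cB$ are adjacent. By continuity, some $u$ on the segment from $1_X$ to $1_{X'}$ has $v(u)=\frac12$. By \eqref{eq:cover}, either $X$ or $X'$ lies in $\cX$.

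It follows that all outside neighbours of $\cA\setminus\cX$ lie in $\cX$, and likewise for $\cB\setminus\cX$. The smaller of these two families, say $\cB\setminus\cX$, has at most $2^{n-1}$ members. By Harper's theorem it has at most $\sqrt n|\cX|/c$ members. So player 1 wins all but $(1+\sqrt n/c)|\cX|$ conflicts.

In an anonymous mechanism, complementation exchanges $\cA$ and $\cB$ by Lemma~\ref{lem:value}(2). Each player then wins at most half of the conflicts, so $C\sqrt n|S|^2\ge2^{n-1}$.
\end{proof}

\subsection{Pareto frontier}

When lotteries count as improvements, the ballot must carry information about intensities. The next theorem says how much.

\begin{theorem}\label{thm:frontier}
Let $n\ge4$ and $0<\eps<\frac12$.
\begin{enumerate}
\item Every anonymous $\eps$-frontier efficient mechanism has ballot length at least
\[
\frac{n-3}{2}\,\log\frac1{26\eps}.
\]
\item There is an anonymous and neutral $\eps$-frontier efficient mechanism with ballot length at most
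\[
\Big(\frac n2+3\Big)\log\frac1\eps+O(n),
\]
where the implied constant is absolute.
\end{enumerate}
\end{theorem}

The mechanism behind part 2 asks each player to grade slightly more than half of the alternatives. In equilibrium she grades her best ones. Some alternative is then graded by both players, and it is at least as good for both as any alternative that neither has graded. So the ungraded alternatives can be ignored.

\subsection{Proof of Theorem~\ref{thm:frontier}}

\subsubsection{The lower bound}

The set $\Theta=\{\theta\in[0,1]^3:\min\theta=0,\ \max\theta=1\}$ is a cycle of six edges of the cube. It is connected and invariant under $\theta\mapsto1-\theta$. By Lemma~\ref{lem:value}(1,2), some $\theta\in\Theta$ satisfies $v(\theta,\frac12,\dots,\frac12)=\frac12$. Fix this $\theta$, and fix $b,c\le3$ with $\theta_b=1$ and $\theta_c=0$. Let $U=\{\theta\}\times[\frac14,\frac34]^{n-3}$. By Lemma~\ref{lem:value}(1), $v(u)\in[\frac14,\frac34]$ for all $u\in U$.

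\begin{lemma}\label{lem:close}
If $u,u'\in U$ and the games $\Gamma(u)$ and $\Gamma(u')$ share an equilibrium, then $\|u-u'\|_\infty\le12\eps$.
\end{lemma}

\begin{proof}
Let $\alpha=v(u)$ and $\beta=v(u')$. The shared profile is an equilibrium for $(u,1-u')$ with payoffs $(\alpha,1-\beta)$. Consider the lottery that gives probability $\frac{\alpha+\beta}2$ to $b$ and the rest to $c$. It changes both payoffs by $\frac{\beta-\alpha}2$, so $\beta-\alpha\le2\eps$. Exchanging $u$ and $u'$ gives $|\alpha-\beta|\le2\eps$.

Fix $a\ge4$, and assume by symmetry that $\gamma=u(a)-u'(a)\ge0$. Consider lotteries $p$ that give probability $\frac13$ to $a$ and split the rest between $b$ and $c$. As the split varies, $\frac12(u(p)+u'(p))$ covers $[\frac14,\frac34]$. Choose the split so that this quantity equals $\frac{\alpha+\beta}2$. Since $u(p)-u'(p)=\gamma/3$, we get
\[
u(p)-\alpha=(1-u'(p))-(1-\beta)=\frac{\beta-\alpha}2+\frac\gamma6\ge\frac\gamma6-\eps .
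\]
This common gain is at most $\eps$, so $\gamma\le12\eps$.
\end{proof}

A grid of spacing $13\eps$ in $U$ has at least $(26\eps)^{-(n-3)}$ points. By Lemma~\ref{lem:close}, no two of the corresponding games share an equilibrium. Hence $|S|^2\ge(26\eps)^{-(n-3)}$, which proves part 1.

\subsubsection{The mechanism}

Set
\[
k=\lceil4/\eps\rceil,\qquad h=\lfloor n/2\rfloor+1,\qquad M=k(n+1),\qquad\eta=\frac1{224nM}.
\]
Let $\mathcal Y$ be the set of lotteries on at most two alternatives whose probabilities are multiples of $1/M$. A message of player $i$ has four items.
\begin{enumerate}
\item Two alternatives $b_i,c_i$. We put $d_i=e_{b_i}-e_{c_i}$.
\item A set $H_i$ of $h$ alternatives, with a grade $\theta_i(a)\in G=\{-1,-1+\frac1k,\dots,1\}$ for each $a\in H_i$.
\item Optionally, a \emph{proposal} $(y_i,\lambda_i)\in\mathcal Y\times\{0,\frac1k,\dots,1\}$.
\item Optionally, a \emph{challenge} $(a_i,r_i)\in[n]\times\mathbb Z_3$.
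\end{enumerate}
If both players challenge, the outcome is $a_i$ when $r_i=r_j+1$, and $\frac12(e_{a_1}+e_{a_2})$ when $r_1=r_2$.

Suppose that at most one player challenges. The players \emph{agree} if both propose, $y_1=y_2$, and $\lambda_1+\lambda_2=1$. In that case put $z=y_1$ and $\mu_i=\lambda_i$. Otherwise put $z=q$ and $\mu_1=\mu_2=\frac12$. Define
\begin{align*}
W_i&=\begin{cases}\mu_i(e_{a_i}-z)+\big(\mu_j\theta_j(a_i)-\frac2k\big)d_i&\text{if $i$ challenges and }a_i\in H_j,\\0&\text{otherwise,}\end{cases}\\
V_i&=2n\,d_i+\sum_{a\in H_i}\Big[(2+\theta_i(a))(e_a-z)-\tfrac12\theta_i(a)^2d_i\Big]+W_i .
\end{align*}
The outcome is
\[
x=\big(1-\tfrac1k\big)z+\tfrac1kq+\eta(V_1+V_2).
\]
The coordinates of $V_i$ sum to zero, and $\|V_i\|_1\le4n+7h+5\le14n$. Therefore
\begin{equation}\label{eq:small}
\|\eta(V_1+V_2)\|_1\le\frac1{8M}<\frac1{kn},
\end{equation}
and $x$ is a lottery. The mechanism is anonymous and neutral. The number of messages is at most
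\[
n^2\cdot2^n(2k+1)^h\cdot\big(1+n^2(M+1)(k+1)\big)\cdot(1+3n).
\]
Its logarithm is at most $(h+2)\log k+O(n)$, which gives the required length.

\subsubsection{Equilibria}

We may assume that each $u_i$ has minimum $0$ and maximum $1$. Indeed, if a utility is constant, then no lottery is better for both players. Existence in that case follows by taking limits, since the utility profiles for which a finite mechanism has an equilibrium form a closed set. Rescaling a nonconstant utility to the full range preserves equilibria and can only enlarge gains.

Given $z$ and $\mu$, write
\[
t_i(a)=u_i(a)-u_i(z)\in[-1,1],\qquad T(a)=\mu_1t_1(a)+\mu_2t_2(a).
\]
Player $i$ is \emph{sincere} if $u_i(d_i)=1$, the set $H_i$ consists of $h$ best alternatives for her, and each $\theta_i(a)$ is a point of $G$ nearest to $t_i(a)$. Her grades then satisfy $|\theta_i(a)-t_i(a)|\le\frac1{2k}$.

\begin{lemma}\label{lem:sincere}
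Suppose that $j$ does not challenge, and fix item 3 of player $i$. Player $i$'s best choices of the other items are those in which she is sincere and item 4 maximizes her \emph{bonus}. The bonus is $\mu_it_i(a)+\mu_j\theta_j(a)-\frac2k$ for a challenge of $a\in H_j$, and is zero otherwise.
\end{lemma}

\begin{proof}
Here $z$, $\mu$ and $V_j$ are fixed, so player $i$ maximizes $u_i(V_i)$. Whatever her other choices are, the coefficient of $u_i(d_i)$ is at least $2n-\frac h2-\frac32>0$. Thus she chooses $u_i(d_i)=1$, and then
\[
u_i(V_i)=2n+\sum_{a\in H_i}\Big[(2+\theta_i(a))t_i(a)-\tfrac12\theta_i(a)^2\Big]+\text{bonus}.
\]
We have $(2+\theta)t-\frac12\theta^2=2t+\frac12t^2-\frac12(\theta-t)^2$, so the optimal grades are the nearest ones. The maximum of this expression over $\theta\in G$ is strictly increasing in $t$, because $2+\theta\ge1$. So the optimal sets $H_i$ are the sets of $h$ best alternatives.
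\end{proof}

\begin{lemma}
At an equilibrium outcome, no lottery gives both players a gain of more than $\eps$.
\end{lemma}

\begin{proof}
If $i$ challenges, then $j$ can obtain her favourite by challenging with $r_j=r_i+1$. So $j$ already has payoff $1$, and we are done.

Suppose that nobody challenges. By Lemma~\ref{lem:sincere}, both players are sincere and no bonus is positive. Hence $T(a)\le\frac2k+\frac1{2k}$ for every $a\in H_1\cup H_2$. Since $2h>n$, there is some $c\in H_1\cap H_2$. Every $a\notin H_1\cup H_2$ has $t_i(a)\le t_i(c)$ for both $i$, so $T(a)\le T(c)$. Thus $T\le\frac5{2k}$ on all alternatives.

By linearity, for every lottery $p$ some player has $u_i(p)\le u_i(z)+\frac5{2k}$. By \eqref{eq:small}, $u_i(z)\le u_i(x)+\frac1k+\frac1{8M}$. The sum of these errors is less than $\frac4k\le\eps$.
\end{proof}

\begin{lemma}
An equilibrium exists.
\end{lemma}

\begin{proof}
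Put $\zeta_i(p)=u_i(p)-u_i(q)$.

\emph{Case 1: $\zeta_1(a)+\zeta_2(a)\le\frac2k$ for all $a$.} Let both players be sincere for $z=q$, with no proposal and no challenge. Neither can change $z$ or $\mu$ alone. Since $T\le\frac1k$, no bonus is positive. By Lemma~\ref{lem:sincere}, this is an equilibrium.

\emph{Case 2: $\zeta_1(a)+\zeta_2(a)>\frac2k$ for some $a$.} We may assume that $\alpha=\frac12(\zeta_1(a)-\zeta_2(a))\ge0$. Note that $\alpha\le1$. Let $b$ and $c$ be a best and a worst alternative of player 2. Then
\[
p=\frac{nq+e_a+\alpha(e_b-e_c)}{n+1}
\]
is a lottery, and for both $i$ it satisfies $\zeta_i(p)\ge\frac{\zeta_1(a)+\zeta_2(a)}{2(n+1)}>\frac1M$. Therefore
\[
\gamma=\max_{p\in\Delta}\min_i\zeta_i(p)>\frac1M .
\]
By the minimax theorem, there are weights $\lambda^*_1,\lambda^*_2\ge0$ with sum $1$ such that $\lambda_1^*\zeta_1+\lambda_2^*\zeta_2\le\gamma$ on $\Delta$. The utility profile of a maximizing lottery lies on this supporting line of the polygon of feasible profiles. It is therefore attained by a lottery on at most two alternatives. Rounding that lottery gives $y\in\mathcal Y$ with
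\[
\zeta_i(y)\ge\gamma-\frac1{2M}>\frac1{2M}\qquad(i=1,2).
\]
Round $\lambda_1^*$ to a nearest multiple $\lambda_1$ of $\frac1k$, and put $\lambda_2=1-\lambda_1$.

Let player $i$ propose $(y,\lambda_i)$, be sincere for $z=y$, and not challenge. For every alternative $a'$ we have $\sum_i\lambda_i^*t_i(a')\le\frac1{2M}$. Rounding the weights adds at most $\frac1k$, so $T(a')\le\frac3{2k}$. Every bonus is then at most $\frac3{2k}+\frac1{2k}-\frac2k=0$. By Lemma~\ref{lem:sincere}, no deviation that keeps the proposal is profitable.

Any other deviation breaks the agreement and replaces $z=y$ by $q$. This costs the deviator more than $(1-\frac1k)\frac1{2M}\ge\frac3{8M}$ in the first term of $x$. By \eqref{eq:small}, she gains at most $\frac2{8M}$ in the last term.
\end{proof}

This completes the proof of Theorem~\ref{thm:frontier}.

\section{Restricted approval voting mechanisms}\label{sec:res}

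We return to $\eps$-efficiency and give up neutrality. Let $\cF\subset2^{[n]}$ be a nonempty \emph{hereditary} family, that is, one closed under taking subsets. Let $\omega_1,\dots,\omega_n$ be positive weights with sum less than $\frac12$.

In the mechanism $\mathcal R(\cF,\omega)$, player $i$ approves a set $I_i\in\cF$ and names a set $Y_i\subset[n]$ with $|Y_i|\le1$. Put $L_i=I_i\cup Y_i$. A name is \emph{accepted} if the opponent approves it or names it too. The \emph{base lottery} $z$ is uniform on the set $(Y_1\cap L_2)\cup(Y_2\cap L_1)$ of accepted names, and is $q$ if there are none. The outcome is
\[
x=z+\sum_{i=1,2}\ \sum_{a\in I_i}\omega_a(e_a-z).
\]
This mechanism is anonymous and has $(n+1)|\cF|$ messages.

Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers. Let $\cF^*$ be the family of subsets of $[n]$ with no two consecutive elements, so that $|\cF^*|=F_{n+2}$.

\begin{theorem}\label{thm:fib}
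The following hold.
\begin{enumerate}
\item Let $0<\delta\le\frac13$ and $\omega_a=\delta^a$. Then $\mathcal R(\cF^*,\omega)$ is $3\delta$-efficient and has ballot length $n\log\varphi+O(\log n)$. In every equilibrium, player $i$ gets at least $u_i(q)-2\delta$.
\item If any mechanism $\mathcal R(\cF,\omega)$ is $\eps$-efficient with $\eps<\frac12$, then $|\cF|\ge F_{n+2-\lfloor2\eps n\rfloor}$. In particular, $|\cF|\ge|\cF^*|$ when $\eps<\frac1{2n}$.
\end{enumerate}
\end{theorem}

\begin{example}
Take the utility profiles $(1,0),(0,1),(0.9,0.9),(\frac23,\frac23)$ of~\cite[Example 1]{BS}, and suppose that both players name the inefficient alternative 4. Player 2 wants to approve alternative 2, which prevents her from approving 3. But player 1 does not want to approve 2, so she is free to approve $\{1,3\}$. Player 2 then gains by naming 3.
\end{example}

We first characterize the equilibria.

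\begin{lemma}\label{lem:char}
A profile of $\mathcal R(\cF,\omega)$ with base lottery $z$ is an equilibrium if and only if, for both $i$,
\begin{itemize}
\item[(i)] $u_i(z)\ge u_i(q)$, and $u_i(z)\ge u_i(a)$ for every $a\in L_j$;
\item[(ii)] $I_i$ maximizes $\sum_{a\in I}\omega_a(u_i(a)-u_i(z))$ over $I\in\cF$.
\end{itemize}
Such a profile always exists.
\end{lemma}

\begin{proof}
Fix the message of $j$. If $i$ approves $I$ and the base has utility $m$ for her, then her payoff is
\[
P(I,m)=m+\sum_{a\in I}\omega_a(u_i(a)-m)+\sum_{a\in I_j}\omega_a(u_i(a)-m).
\]
This is strictly increasing in $m$. The base is either $q$ or a lottery on $L_j$. So $m\le m^*$, where $m^*$ is the largest of $u_i(q)$ and the numbers $u_i(a)$ for $a\in L_j$. Her payoff is therefore at most $\max_{I\in\cF}P(I,m^*)$.

She can attain this bound. Let $I$ be an inclusion-minimal maximizer. By heredity, it contains only alternatives of utility above $m^*$, so it avoids $L_j$. By naming a best element of $L_j$, or naming nothing, she obtains a base of utility $m^*$. Her best responses are thus exactly the messages with $m=m^*$ and a maximizing $I$, which is (i) and (ii).

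For existence, suppose first that no alternative is strictly better than $q$ for both players. Then let nobody name anything, so that $z=q$. Otherwise, let both name an alternative that maximizes $u_1+u_2$ among those strictly better than $q$ for both, so that this alternative is the base. In either case, no alternative is strictly better than $z$ for both players. Let each $I_i$ be an inclusion-minimal maximizer in (ii). Every $a\in I_j$ has $u_j(a)>u_j(z)$, and hence $u_i(a)\le u_i(z)$. This gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fib}, part 1]
Consider an equilibrium, and suppose that $u_i(a)>u_i(z)+\delta$ for both $i$. By (i), $a\notin L_1\cup L_2$.

One of the players loses nothing in (ii) by removing $a-1$ from her set. If $a-1\notin I_1$, this is player 1. If $a-1\in I_1$, it is player 2, because $u_2(a-1)\le u_2(z)$ by (i). Let this player replace her set $I$ by $(I\setminus\{a-1,a+1\})\cup\{a\}\in\cF^*$. The sum in (ii) increases by more than $\delta^a\cdot\delta-\delta^{a+1}=0$, a contradiction.

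So no alternative improves on $z$ by more than $\delta$ for both players. By (ii), a player's own approvals contribute a nonnegative amount to her payoff. Therefore $u_i(x)\ge u_i(z)-\sum_a\delta^a\ge u_i(z)-2\delta$. This gives $3\delta$-efficiency and, with (i), the payoff guarantee.
\end{proof}

For part 2 we use Chv\'atal's conjecture, proved in the recent preprint of Chang, Liu and Liu~\cite[Theorem 1.1]{CLL}; see also~\cite{EFF}. It states the following. Let $\cD$ be a hereditary family on a nonempty finite set, and let $\cB\subset\cD$ be such that any two members, distinct or not, intersect. Then some element $b$ satisfies $|\cB|\le|\{I\in\cD:b\in I\}|$.

Call a nonempty hereditary family $\cF$ on a linearly ordered set \emph{extendable} if the following holds. Whenever $I,J\in\cF$ are disjoint and all their elements precede $a$, at least one of $I\cup\{a\}$ and $J\cup\{a\}$ is in $\cF$.

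\begin{lemma}\label{lem:ext}
An extendable family on $r$ elements has at least $F_{r+2}$ members.
\end{lemma}

\begin{proof}
We use induction on $r$. The cases $r=0,1$ are immediate. Note that the members contained in any given subset of the ground set form an extendable family on that subset.

Let $r\ge2$ and let $a$ be the last element. Put
\[
\cD=\{I\in\cF:a\notin I\},\qquad\cB=\{I\in\cD:I\cup\{a\}\notin\cF\}.
\]
By extendability, any two members of $\cB$ intersect. Choose $b\ne a$ by the result just quoted. Then
\[
|\cF|=|\cD|+|\cD\setminus\cB|\ge|\cD|+|\{I\in\cD:b\notin I\}|\ge F_{r+1}+F_r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fib}, part 2]
Relabel so that $\omega_1\ge\dots\ge\omega_n$, and put $\ell=\lfloor2\eps n\rfloor$.

Every singleton $\{a\}$ lies in $\cF$. Otherwise, for $u_1=u_2=1_{\{a\}}$, approving and naming nothing would be an equilibrium, in which both players get $\frac1n<1-\eps$.

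By Lemma~\ref{lem:ext}, it suffices to show that the members of $\cF$ contained in $[n-\ell]$ form an extendable family. Suppose that $a\le n-\ell$, that $I_1,I_2\in\cF$ are disjoint subsets of $[a-1]$, and that neither $I_i\cup\{a\}$ is in $\cF$. Both sets are nonempty, because $\{a\}\in\cF$.

Let $u_i$ be the indicator of $I_i\cup\{a\}$. Let player $i$ approve $I_i$ and name nothing, so that $z=q$. Condition (i) holds because $u_i=0$ on $I_j$. For (ii), note that $u_i-u_i(q)$ is a positive constant on $I_i\cup\{a\}$ and is negative elsewhere. A maximizer is therefore a proper subset of $I_i\cup\{a\}$, and $I_i$ is a proper subset of largest weight. So the profile is an equilibrium.

Its outcome $x$ gives weight more than $\frac12$ to the base $q$. Also $|I_1|+|I_2|+1\le n-\ell$. Hence, for both players,
\[
u_i(a)-u_i(x)\ge\frac12\cdot\frac{n-|I_i|-1}{n}\ge\frac{\ell+1}{2n}>\eps,
\]
a contradiction.
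\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{The cost of anonymity}
For fixed $0<\eps<\frac12$, the shortest ballot satisfying (a)--(c) lies between $n/2-O(\log n)$ and $n\log\varphi+O(\log n)$. Determining the leading constant remains open.

A better lower bound would have to use anonymity itself, and not just the absence of a dominant player. To see this, modify $\mathcal R$ so that player 1 may approve any set of odd alternatives and player 2 any set of even ones, with $\omega_a=\delta^a$. The proof of Lemma~\ref{lem:char} is unchanged. An alternative that is strictly better than $z$ for both players would be approved by its owner, contradicting (i). This mechanism is therefore $2\delta$-efficient, and gives each player at least $u_i(q)-2\delta$. It has $|S_1||S_2|=(n+1)^22^n$, which is about $n/2$ bits per player.

\subsection{Solution concept and domain}
As in~\cite{BS}, our results concern pure equilibria, allow ties in utilities, and count only improvements that benefit both players. The proof of Theorem~\ref{thm:neutral} uses ties, so it does not apply as it stands to the strict domain of~\cite{LNS}. We make no claim about mixed equilibria. The mechanism of Theorem~\ref{thm:frontier} is short, but its modulo game makes it less natural than approval voting. It would be interesting to reach the same length without such a device.

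\subsection{More than two players}
Our lower bounds rely on the fact that, with two players, a single message determines everything that the opponent can obtain. With three or more players, the options of a deviator are determined by several messages together. We leave the optimal ballot length in that setting open.

\end{document}
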